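\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\HTI}{\mathit{HT}^\infty}
\newcommand{\HTA}{\mathit{HTA}}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\HTAD}{\HTA+\Defs}
\newcommand{\HTD}{\HTI+\gr(\Defs)}
\newcommand{\co}{\mathit{count}}
\newcommand{\atl}{\mathit{Atleast}}
\newcommand{\atm}{\mathit{Atmost}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\num}{\overline}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\gringo}{\textsc{gringo}}
\newcommand{\mgc}{\textsc{mgc}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
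\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}

\title{Counting in Two Worlds:\\
A Short Proof of Lifschitz's Theorem on Strong Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-\gringo\ with counting is an answer set programming language with
arithmetic and a restricted form of the \texttt{\#count} aggregate.
Lifschitz showed that two programs in this language are strongly equivalent
if their first-order translations are equivalent in the logic of
here-and-there with arithmetic, extended by definitions of counting
predicates. His proof constructs and transforms derivations in an infinitary
calculus. We give a proof that does without that calculus. It has one lemma,
which evaluates a rule and its translation in a Kripke model with two worlds.
The other two theorems of his paper, which concern the infinitary calculus
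itself, follow from the same lemma by a standard completeness argument.
\end{abstract}

\section{Introduction}

A part of an answer set program can be replaced by another group of rules,
whatever the rest of the program may be, if the two are strongly equivalent
\citep{lpv01}. \citet{lif22} found a way to establish this relation by finite
proofs for mini-\gringo\ with counting, or \mgc. In this language, the body of
a rule may bound from above or from below the number of values that a tuple of
local variables can take. A translation~$\tau^*$ turns programs into
first-order sentences. The theorem justifying the method (Theorem~3 in that
paper and below) says that \mgc\ programs are strongly equivalent whenever
their translations are equivalent in a deductive system called $\HTAD$.

The original proof passes through an infinitary calculus~$\HTI$ and rests on
five lemmas. Two of them, on terms and literals, come from earlier work. The
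third converts one infinitary representation of an aggregate into another by
equivalent transformations, in eight cases. The other two operate on
derivations: one turns first-order proofs into infinitary proofs, and the
other eliminates the counting predicates from infinitary proofs.

We prove the same theorem by computing truth values. The computation can be
illustrated by three rules from Lifschitz's paper:
\begin{verbatim}
        q :- p(X).
        q :- #count{X : p(X)} >= Y, Y = 1.
        q :- #count{X : p(X)} = Y, Y >= 1.
\end{verbatim}
The first two are strongly equivalent, and the third differs from them. In a
Kripke model with the worlds ``here'' and ``there,'' $p$ has two extents
$S_0\subseteq S_1$. \emph{A lower bound is tested against the extent in the
current world, and an upper bound is always tested against~$S_1$.} If
$S_0=\{a\}$ and $S_1=\{a,b\}$ then the first two bodies are true here, but the
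third would need $Y\leq 1$ and $Y\geq 2$.

Both the semantics of programs and the translation~$\tau^*$ test bounds in
this way, as can be read off their definitions. So neither representation of
an aggregate has to be transformed into the other. Nor do derivations have to
be transformed: once the counting predicates are interpreted by their
definitions, everything provable in $\HTAD$ is true in the model.

Sections~\ref{sec:programs}--\ref{sec:ht} recall the definitions and state the
two general facts that we use without proof: the soundness of intuitionistic
logic for Kripke models, and the characterization of strong equivalence by
models with two worlds. Section~\ref{sec:properties} states Lifschitz's three
theorems. Section~\ref{sec:proofs} proves the main theorem, and then the other
two. The sources of the ideas are discussed in Section~\ref{sec:rw}.

\section{Review: mini-gringo with counting}\label{sec:programs}

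The definitions in this section and the next are those of \citet{lls19} and
\citet{lif22}, with parallel clauses merged.

\paragraph{Syntax.}
The \emph{precomputed terms} are the numerals~$\num n$ for integers~$n$, the
symbolic constants, \emph{inf}, and \emph{sup}. They are totally ordered from
\emph{inf} to \emph{sup}, and the numerals form an interval ordered like the
integers. \emph{Terms} are built from precomputed terms and variables by the
binary operations $+$, $-$, $\times$, $/$, $\backslash$, and the interval
operation~``$..$''. A \emph{literal} is an atom $p(\bt)$, where $p$ is a
symbolic constant and $\bt$ a tuple of terms, with \emph{not} written before
it at most twice. A \emph{comparison} has the form $t_1\prec t_2$, with $\prec$
among $=,\neq,<,>,\leq,\geq$. An \emph{aggregate atom} has the form
\begin{equation}\label{agg}
\co\{\bX:\bL\}\prec t .
\end{equation}
Here $\prec$ is $\geq$ or $\leq$, the term~$t$ contains no intervals, $\bL$ is
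a conjunction of literals and comparisons, and $\bX$ is a tuple of distinct
variables occurring in~$\bL$. Writing $=$ for~$\prec$ abbreviates the
conjunction of the two bounds.

The body of a \emph{rule} is a conjunction $B_1\land\dots\land B_m$ of
literals, comparisons and aggregate atoms. Its head is $p(\bt)$, or
$\{p(\bt)\}$, or empty. To treat these cases together, we let $H(\bZ)$ stand
for
\[
p(\bZ),\qquad p(\bZ)\lor\neg p(\bZ),\qquad \bot
\]
respectively; in the last case the tuples $\bt$ and $\bZ$ are empty. A variable
of a rule is \emph{global} if it has an occurrence outside the expressions
$\bX:\bL$, and \emph{local} otherwise. The rule is \emph{pure} if none of its
tuples~$\bX$ contains a global variable. An \mgc\ \emph{program} consists of
finitely many pure rules. An \emph{instance} of a pure rule is obtained by
substituting precomputed terms for its global variables.

\paragraph{Semantics.}
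Let $\Res_\circ(i,j)$ be the set of results of an operation~$\circ$ on
integers $i,j$. For the interval operation it is $\{k: i\leq k\leq j\}$. For
the other five it consists of the sum, difference, product, quotient or
remainder, and it is empty in the case of division by~$0$. The finite set of
\emph{values} of a ground term is given by $[r]=\{r\}$ for precomputed~$r$, and
\[
[t_1\circ t_2]=\{\num k \,:\, k\in\Res_\circ(i,j)
  \text{ for some }\num i\in[t_1],\ \num j\in[t_2]\}.
\]
A term without intervals has at most one value. For a tuple~$\bt$, the
set~$[\bt]$ is the Cartesian product of the sets of values of its members.

\emph{Infinitary formulas} \citep{tru12} are built from atoms by implication
and by conjunctions and disjunctions of arbitrary sets of formulas, with a
finite depth of nesting. The empty conjunction is~$\top$, the empty
disjunction is~$\bot$, and $\neg F$ is $F\to\bot$. The meaning of a program is
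given by a translation~$\tau$ into infinitary formulas over \emph{precomputed
atoms}, that is, atoms $p(\br)$ with precomputed arguments.

For a ground atom, $\tau(p(\bt))$ is $\bigvee_{\br\in[\bt]}p(\br)$; each
\emph{not} before the atom puts a negation before~$p(\br)$. For a ground
comparison, $\tau(t_1\prec t_2)$ is~$\top$ if $r_1\prec r_2$ for some
$r_1\in[t_1]$, $r_2\in[t_2]$, and it is~$\bot$ otherwise. Conjunctions are
translated member by member.

Consider an aggregate atom~\eqref{agg} in which $t$ is ground. Let $\bW$ list
the variables of~$\bL$ outside~$\bX$, and let
\[
A_\bx=\bigvee_{\bw}\tau\bigl(\bL^{\bX,\bW}_{\bx,\bw}\bigr).
\]
Here $\bx,\bw$ are tuples of precomputed terms, and the indices of~$\bL$ denote
substitution. If $[t]=\emptyset$ then $\tau$ maps the aggregate atom to~$\bot$.
If $[t]=\{c\}$ then $\tau$ maps it to
\begin{equation}\label{tauagg}
\bigvee_{\Delta\,:\,\num{|\Delta|}\geq c}\ \bigwedge_{\bx\in\Delta}A_\bx
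\quad\text{if $\prec$ is $\geq$},\qquad\quad
\bigwedge_{\Delta\,:\,\num{|\Delta|}>c}\neg\bigwedge_{\bx\in\Delta}A_\bx
\quad\text{if $\prec$ is $\leq$},
\end{equation}
with $\Delta$ ranging over finite sets of tuples~$\bx$. An instance of a rule
is translated as
\begin{equation}\label{taurule}
\tau(B_1)\land\dots\land\tau(B_m)\to\bigwedge_{\br\in[\bt]}H(\br).
\end{equation}
For a pure rule~$R$ or a program~$\Pi$, the formula $\tau(R)$ or $\tau(\Pi)$ is
the conjunction of the translations of all instances.

Infinitary formulas $F,G$ are \emph{strongly equivalent} if $\{F\}\cup\Phi$ and
$\{G\}\cup\Phi$ have the same stable models \citep{tru12} for every set~$\Phi$
of infinitary formulas. Programs $\Pi_1,\Pi_2$ are strongly equivalent if
$\tau(\Pi_1)$ and $\tau(\Pi_2)$ are.

\section{Review: representing pure rules by formulas}\label{sec:formulas}

The first-order signature~$\sigma_0$ has a sort \emph{general}, for
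precomputed terms, with a subsort \emph{integer}, for numerals. Its symbols are
the precomputed terms, the integer functions $+,-,\times$, the predicates~$p$
of each arity, and the comparison symbols. Program variables are general, and
$I,J,K$ are integer variables.

The formula $\val_t(Z)$ is $Z=t$ if $t$ is a variable or a precomputed term,
and
\[
\val_{t_1\circ t_2}(Z)\quad\text{is}\quad
\exists IJ\,(\val_{t_1}(I)\land\val_{t_2}(J)\land\Op_\circ(I,J,Z)).
\]
Here $\Op_\circ(I,J,Z)$ is a formula, built from comparisons, which says that
$Z$ is the numeral of a member of $\Res_\circ(I,J)$. For example, it is $Z=I+J$
for addition and $\exists K(I\leq K\land K\leq J\land Z=K)$ for
intervals.\footnote{In the literature the quantifiers of $\Op_\circ$ are moved
to the front, and the order of conjuncts varies. This does not affect truth
values, which are all that we use. The convention for rounding quotients does
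not matter either, as long as $[t]$ and $\val_t$ follow the same one.} For
tuples, $\val_\bt(\bZ)$ is the conjunction of the formulas $\val_{t_i}(Z_i)$.

The translation~$\tau^B$ maps a literal or comparison with the arguments~$\bt$
to
\[
\exists\bZ\,(\val_\bt(\bZ)\land G),
\]
where $\bZ$ consists of fresh general variables and $G$ is $p(\bZ)$,
$\neg p(\bZ)$, $\neg\neg p(\bZ)$ or $Z_1\prec Z_2$, as appropriate.
Conjunctions are again translated member by member.

Let $\bX,\bV$ be disjoint lists of distinct general variables that together
contain the free variables of a formula~$F$ over~$\sigma_0$. For every such
choice, the larger signature~$\sigma_1$ has predicate symbols
$\atl^{\bX;\bV}_F$ and $\atm^{\bX;\bV}_F$. The set $\Defs$ consists of their
definitions
\[
\forall\bV\bigl(\atl^{\bX;\bV}_F(\bV,c)\lrar\exists_{\geq c}\bX F\bigr),
\qquad
\forall\bV\bigl(\atm^{\bX;\bV}_F(\bV,c)\lrar\exists_{\leq c}\bX F\bigr)
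\]
for all precomputed terms~$c$. The right-hand sides abbreviate formulas
over~$\sigma_0$:
\begin{align}
\exists_{\geq\num n}\bX F&\ \text{ is }\
\exists\bX_1\cdots\bX_n\Bigl(\bigwedge_{i}F^\bX_{\bX_i}\land
  \bigwedge_{i<j}\neg(\bX_i=\bX_j)\Bigr)&&(n>0),\label{atl}\\
\exists_{\leq\num n}\bX F&\ \text{ is }\
\forall\bX_1\cdots\bX_{n+1}\Bigl(\bigwedge_{i}F^\bX_{\bX_i}\to
  \bigvee_{i<j}\bX_i=\bX_j\Bigr)&&(n\geq0),\label{atm}
\end{align}
where the $\bX_i$ are tuples of fresh general variables, compared
componentwise. For the remaining bounds, $\exists_{\geq c}\bX F$ is~$\top$ if
$c\leq\num0$ and $\bot$ if $c$ exceeds all numerals; $\exists_{\leq c}\bX F$
is~$\bot$ if $c<\num0$ and $\top$ if $c$ exceeds all numerals.

For a pure rule~$R$, the sentence $\tau^*(R)$ is the universal closure of
\begin{equation}\label{starrule}
B_1^*\land\dots\land B_m^*\land\val_\bt(\bZ)\to H(\bZ),
\end{equation}
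with fresh general variables~$\bZ$. For a literal or comparison~$B$, the
formula~$B^*$ is $\tau^B(B)$. For an aggregate atom~\eqref{agg}, it is
\begin{equation}\label{staragg}
\exists C\bigl(\val_t(C)\land\atl^{\bX;\bV}_F(\bV,C)\bigr)
\quad\text{or}\quad
\exists C\bigl(\val_t(C)\land\atm^{\bX;\bV}_F(\bV,C)\bigr),
\end{equation}
according as $\prec$ is $\geq$ or~$\leq$. Here $C$ is a fresh general variable,
$\bV$ lists the global variables occurring in~$\bL$, and $F$ is
$\exists\bW\,\tau^B(\bL)$, where $\bW$ lists the local variables of~$\bL$
outside~$\bX$. Finally, $\tau^*(\Pi)$ is the conjunction of the sentences
$\tau^*(R)$ for $R\in\Pi$.

\section{Review: logic of here-and-there}\label{sec:ht}

\paragraph{Interpretations.}
An \emph{HT-interpretation} is a pair $M=\langle M_0,M_1\rangle$ of sets of
atoms with $M_0\subseteq M_1$. Its \emph{worlds} are $0$ (``here'') and $1$
(``there''). An atom is true in world~$\alpha$ if it belongs to~$M_\alpha$.
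Conjunctions and disjunctions are evaluated classically within each world. An
implication $F\to G$ is true in~$\alpha$ if $G$ is true in every world
$\beta\geq\alpha$ in which $F$ is true. We say that $M$ \emph{satisfies} a
formula, or is a \emph{model} of it, if the formula is true in world~$0$.

The \emph{grounding} $\gr(F)$ of a sentence~$F$ over~$\sigma_1$ is obtained by
expanding $\forall$ and $\exists$ into conjunctions and disjunctions over the
precomputed terms of the appropriate sort, evaluating all terms, and replacing
each comparison by $\top$ or $\bot$ according to its truth value. Its atoms are
precomputed atoms and the \emph{counting atoms} $\atl^{\bX;\bV}_F(\bv,c)$,
$\atm^{\bX;\bV}_F(\bv,c)$ with precomputed arguments. We call $F$ true in a
world if $\gr(F)$ is. This is the usual Kripke semantics for two worlds with a
constant domain, in which equality is identity.

When $M$ is fixed, $F\equiv G$ means that $F$ and $G$ are true in the same
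worlds. Each of them may be a sentence or an infinitary formula. Three
properties are immediate by induction on formulas.
\begin{itemize}
\item[(i)] What is true in world~$0$ is true in world~$1$. Hence $\neg F$ is
  true in a world iff $F$ is false in world~$1$.
\item[(ii)] A formula is true in world~$\alpha$ iff
  $\langle M_\alpha,M_1\rangle$ satisfies it.
\item[(iii)] A sentence whose only predicates are comparison symbols has its
  classical truth value in both worlds.
\end{itemize}

\paragraph{Deductive systems.}
The system $\HTA$ \citep{lif21}, taken here over~$\sigma_1$, extends two-sorted
intuitionistic predicate logic with equality by the schema
\begin{equation}\label{hosoi}
F\lor(F\to G)\lor\neg G
\end{equation}
and by axioms for order and arithmetic. The latter are the decidability of
comparisons, the properties of the total order, the true comparisons and
negated comparisons of precomputed terms, and the true sentences of integer
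arithmetic. They are all classically true, and their only predicates are
comparison symbols.

The system $\HTI$ \citep{hlpv17} is natural deduction for infinitary formulas.
It operates on sequents with finitely many assumptions, and it has the axioms
$F\Rightarrow F$, weakening, and the introduction and elimination rules for
$\bigwedge$, $\bigvee$ and~$\to$. Its other axioms are~\eqref{hosoi} and the
distributive law
\[
\bigwedge_{k}\ \bigvee_{F\in\mathcal H_k}F\ \to
\bigvee_{(F_k)\in\prod_k\mathcal H_k}\ \bigwedge_kF_k
\]
for non-empty families $(\mathcal H_k)$. We use $+$ for adding axioms to a
system. Two formulas $F,G$ are \emph{equivalent in} a system if it proves
$F\lrar G$.

\paragraph{Facts used without proof.}
\begin{itemize}
\item[(A)] Intuitionistic logic is sound for Kripke models \citep{kri65}. Thus
  if $M$ satisfies the universal closures of some axioms, then it satisfies
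  every sentence provable from them in intuitionistic predicate logic with
  equality.
\item[(B)] Two infinitary formulas are strongly equivalent iff the same
  HT-interpretations satisfy them \citep[Theorem~3]{hlpv17}. By~(ii), this is
  the condition that $F\equiv G$ in every HT-interpretation.
\end{itemize}

\section{Properties of the translation}\label{sec:properties}

The following theorems are due to \citet{lif22}, and we keep his numbering.

\begin{theorem}\label{thm1}
If $R$ is a pure rule then $\HTD$ proves $\gr(\tau^*(R))\lrar\tau(R)$.
\end{theorem}

\begin{theorem}\label{thm2}
Two \mgc\ programs $\Pi_1,\Pi_2$ are strongly equivalent if and only if $\HTD$
proves $\gr(\tau^*(\Pi_1))\lrar\gr(\tau^*(\Pi_2))$.
\end{theorem}

\begin{theorem}[main theorem]\label{thm3}
Two \mgc\ programs $\Pi_1,\Pi_2$ are strongly equivalent if $\HTAD$ proves
$\tau^*(\Pi_1)\lrar\tau^*(\Pi_2)$.
\end{theorem}

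In the original paper, Theorem~\ref{thm3} is deduced from Theorem~\ref{thm2},
and Theorem~\ref{thm2} from Theorem~\ref{thm1}. Our proof of
Theorem~\ref{thm3} uses neither of them.

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{truth}
In every model of $\Defs$, $\tau^*(R)\equiv\tau(R)$ for every pure rule~$R$,
and consequently $\tau^*(\Pi)\equiv\tau(\Pi)$ for every \mgc\ program~$\Pi$.
\end{lemma}

\begin{proof}
\emph{Literals and comparisons.} For ground~$t$ and precomputed~$r$, the
sentence $\val_t(r)$ is evaluated classically, by~(iii). It is true iff
$r\in[t]$, by induction on~$t$, because the two clauses defining $\val_t$
restate the two clauses defining~$[t]$. So for ground~$\bt$, and any~$G$ with
no free variables outside~$\bZ$,
\begin{equation}\label{values}
\exists\bZ\,(\val_\bt(\bZ)\land G)\ \equiv\ \bigvee_{\br\in[\bt]}G^\bZ_\br .
\end{equation}
In particular, $\tau^B(L)\equiv\tau(L)$ for every ground literal or
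comparison~$L$. Note also that substituting precomputed terms for variables
commutes with $\val$ and $\tau^B$, up to the names of bound variables, since
$\val$ treats variables and precomputed terms alike.

\smallskip
\emph{Aggregate atoms.} Fix a substitution of precomputed terms for the global
variables of~$R$, and mark its effect by a prime. We claim that
\begin{equation}\label{body}
(B^*)'\equiv\tau(B')
\end{equation}
for every member~$B$ of the body. For literals and comparisons this has just
been shown. Let $B$ be an aggregate atom~\eqref{agg}, and let
$F=\exists\bW\,\tau^B(\bL)$ as in~\eqref{staragg}. If $[t']=\emptyset$ then
both sides are false in both worlds, by~\eqref{values} and the definition
of~$\tau$. Otherwise $[t']=\{c\}$, and \eqref{values} and $\Defs$ give
$(B^*)'\equiv\exists_{\prec c}\bX F'$.

Since $R$ is pure, the variables of~$\bL'$ are exactly $\bX$ and~$\bW$. By the
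first paragraph, then, $(F')^\bX_\bx\equiv A_\bx$ for the formulas~$A_\bx$ from
which $\tau(B')$ is built. Let $S_\alpha$ be the set of tuples~$\bx$ for which
these two formulas are true in world~$\alpha$. By~(i), $S_0\subseteq S_1$. Now
each of $\tau(B')$ and $\exists_{\prec c}\bX F'$ is true in~$\alpha$ iff
\begin{equation}\label{count}
\begin{array}{ll}
\num{|\Delta|}\geq c\ \text{ for some finite }\Delta\subseteq S_\alpha
  &\quad\text{(when $\prec$ is $\geq$)},\\[4pt]
\num{|\Delta|}\leq c\ \text{ for every finite }\Delta\subseteq S_1
  &\quad\text{(when $\prec$ is $\leq$)}.
\end{array}
\end{equation}
For $\tau(B')$ this is a literal reading of~\eqref{tauagg}, with negation
evaluated by~(i). As for $\exists_{\prec c}\bX F'$, formula~\eqref{atl} says
that $S_\alpha$ contains $n$ distinct tuples. Formula~\eqref{atm} says that no
$S_\beta$ with $\beta\geq\alpha$ contains $n+1$ distinct tuples, that is, that
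$S_1$ does not. For the remaining bounds~$c$, the inequality in~\eqref{count}
has the same truth value for all finite~$\Delta$, including the empty set, and
$\exists_{\prec c}\bX F'$ was defined to be that truth value. This
proves~\eqref{body}.

\smallskip
\emph{Rules.} By \eqref{taurule}, \eqref{starrule} and \eqref{body}, the
formulas $\tau(R)$ and $\tau^*(R)$ are true in~$\alpha$ under the same
condition: for every substitution as above and every $\br\in[\bt']$, the
formula $H(\br)$ is true in each world $\beta\geq\alpha$ in which
$\tau(B_1'),\dots,\tau(B_m')$ are all true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Take any HT-interpretation of the precomputed atoms. Extend it by making each
counting atom true in exactly those worlds in which the corresponding instance
of the right-hand side of its definition is true. The right-hand sides are
over~$\sigma_0$, so this is not circular, and by~(i) the result is an
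HT-interpretation. It is a model of $\Defs$ by construction.

It also satisfies the axioms of $\HTA$. For order and arithmetic this
is~(iii). In a closed instance of~\eqref{hosoi}, if neither $F$ nor $\neg G$ is
true in world~$0$, then $F$ is false in~$0$ and $G$ is true in~$1$, so that
$F\to G$ is true in~$0$. Hence Fact~(A) and Lemma~\ref{truth} give
\[
\tau(\Pi_1)\equiv\tau^*(\Pi_1)\equiv\tau^*(\Pi_2)\equiv\tau(\Pi_2).
\]
The outer formulas contain no counting atoms, so
$\tau(\Pi_1)\equiv\tau(\Pi_2)$ in the interpretation we started with. By
Fact~(B), the programs are strongly equivalent.
\end{proof}

This completes the proof of the main theorem. Theorems~\ref{thm1}
and~\ref{thm2} speak of provability in~$\HTI$, and for them we need to pass
from truth to provability. The next lemma has nothing to do with counting. It
is the completeness theorem of \citet{hlpv17}, with additional axioms allowed.
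Since the members of $\gr(\Defs)$ have unbounded depth, they cannot be
conjoined into a single hypothesis, and so we include a proof. Like theirs, it
follows Kalm\'ar's method.

\begin{lemma}\label{complete}
For any set~$\Gamma$ of infinitary formulas, an infinitary formula~$F$ is
provable in $\HTI+\Gamma$ iff every model of~$\Gamma$ satisfies~$F$.
\end{lemma}

\begin{proof}
In a given model of~$\Gamma$, call a sequent true if its conclusion is true in
every world in which its assumptions are. The axioms are true
(\eqref{hosoi} was checked above), and the rules preserve truth. This proves
soundness.

For the converse, associate with each HT-interpretation~$M$ the
conjunction~$D_M$ of
\[
a\quad(a\in M_0),\qquad \neg a\quad(a\notin M_1),\qquad
\neg\neg a\ \text{ and }\ a\to b\quad(a,b\in M_1\setminus M_0).
\]

First, $\HTI$ proves $\bigvee_M D_M$. For all atoms $a,b$, it proves
$a\lor(a\to b)\lor\neg b$, and also $\neg a\lor\neg\neg a$, which follows from
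$a\lor(a\to\neg a)\lor\neg\neg a$. By distributivity we may argue by cases,
assuming one disjunct of each of these formulas. Let $M_1$ consist of the
atoms~$a$ for which $\neg\neg a$ is assumed, and $M_0$ of the members of~$M_1$
that are themselves assumed. Each conjunct of~$D_M$ is then assumed, except
that $\neg b$ may have been chosen instead of $a\to b$. That choice contradicts
$\neg\neg b$, so $D_M$ follows in every case.

Second, if $M$ satisfies~$G$ then $\HTI$ proves $D_M\to G$. Pick an atom
$e\in M_1\setminus M_0$, or let $e$ be~$\bot$ if there is none. Under the
assumption~$D_M$, every atom is provably equivalent to one of $\bot,e,\top$. Up
to such equivalence these three formulas are closed under all connectives (for
$e\to\bot$, with $e$ an atom, use $\neg\neg e$). By induction, every formula is
equivalent to one of them. Since $M$ satisfies $D_M$ and $G$, but neither
$\bot$ nor~$e$, soundness leaves only $\top$ for~$G$.

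Now suppose that every model of~$\Gamma$ satisfies~$F$. It suffices to derive
$F$ from each~$D_M$. If $M$ satisfies~$F$, this has just been done. Otherwise
let $\alpha$ be the last world of~$M$ in which $F$ is false. By~(ii),
$\langle M_\alpha,M_1\rangle$ is not a model of~$\Gamma$, so some $G\in\Gamma$
is false in~$\alpha$, and by~(i) in any earlier world. Then $M$ satisfies
$G\to F$, so $D_M\to(G\to F)$ is provable, and $G$ is an axiom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{truth}, every model of $\gr(\Defs)$ satisfies
$\gr(\tau^*(R))\lrar\tau(R)$. Apply Lemma~\ref{complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemmas~\ref{complete} and~\ref{truth}, the equivalence in the statement is
provable iff $\tau(\Pi_1)\equiv\tau(\Pi_2)$ in every model of $\Defs$. These
two formulas contain only precomputed atoms, and we saw in the proof of
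Theorem~\ref{thm3} that every HT-interpretation of the precomputed atoms
extends to a model of $\Defs$. So the condition says that
$\tau(\Pi_1)\equiv\tau(\Pi_2)$ in every HT-interpretation. By Fact~(B), this is
strong equivalence.
\end{proof}

\section{Related Work}\label{sec:rw}

The language, its translation and the three theorems are from \citet{lif22},
and the introductory example is his variant of one by \citet{gz19}.
Lemma~\ref{truth} is the semantic counterpart of his Theorem~1. What this note
contributes is its direct verification through~\eqref{count}, and the
resulting proof of the main theorem. That proof needs no equivalent
transformations of infinitary formulas, no grounding of derivations, and no
elimination of counting predicates from derivations.

Checking the soundness of a finite calculus in HT-interpretations is an
established technique. \citet{lif21} uses it for programs without aggregates,
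taking the correspondence between $\tau$ and $\tau^*$ from \citet{lls19}. The
first paragraph of the proof of Lemma~\ref{truth} reproves Propositions~1
and~2 of the latter paper in terms of truth values. Interpreting an atom by the
truth value of a formula, as we do with counting atoms, is the device behind
the Lifting Lemma of \citet{hlm16}. The different behavior of lower and upper
bounds in~\eqref{count} reflects the distinction between monotone and
antimonotone aggregates, familiar from \citet{fer11} and \citet{geb15}.

Theorem~\ref{thm3} also follows from Theorems~1 and~2 of \citet{fl25}, which
say that a stronger system $\mathit{HT}_{\#}$ is sound for strong equivalence
and proves $\Defs$. That paper works with HT-interpretations too, and its
results go beyond those proved here. As a route to Theorem~\ref{thm3}, however,
it requires more than a soundness proof: it introduces a further family of
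predicates, defined recursively along the lexicographic order, and derives
$\Defs$ formally from the new axioms.

\citet{fh24} and \citet{cab26} represent aggregates by intensional functions
whose values are sets, possibly different in the two worlds. The sets $S_0$
and $S_1$ above play a similar role, but they occur only in the proof. Those
papers study translations into other first-order languages, in which sets are
objects.

\end{document}
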